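# LARGER STEP SIZES FOR AN INERTIAL HALPERN-TYPE ALGORITHM FOR VARIATIONAL INCLUSIONS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a $q$-uniformly smooth real Banach space with smoothness constant $\kappa$. Let $A:E\to E$ be $\alpha$-inverse strongly accretive of order $q$, let $B$ be $m$-accretive, and suppose that $A+B$ has a zero. The inertial Halpern-type forward-backward algorithm is known to converge for step sizes below $(\alpha q/\kappa)^{1/(q-1)}$ when $E$ is also uniformly convex. We enlarge this range in three ways, without changing the algorithm and without uniform convexity. First, the bound $3\alpha^{1/(q-1)}/(4\kappa)$ is also sufficient, which improves the power of $\kappa$ for every $q<2$. Second, in real $L_p$ with $1<p=q\le2$, the bound $\ell_p\alpha^{1/(p-1)}$ is sufficient, where $\ell_p\ge3/2$. As $p\to1$, the classical constant decays exponentially, while $\ell_p$ tends to $2$, the best possible value without relaxation. Third, relaxation with parameter $\gamma\in(0,1)$ strictly enlarges the classical range for every $q$. For $q=2$ the factor is $1+\gamma$, which is optimal in the Euclidean plane. Throughout, the step sizes stay away from both ends of their range and the relaxation parameters stay away from $1$.

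**MSC:** 47H06, 47H09, 47J25

**Keywords:** inverse strongly accretive, $m$-accretive, forward-backward splitting, step size

## 1. Introduction

Given a real Banach space $E$, a mapping $A:E\to E$ and a set-valued operator $B:E\to2^E$, we study the inclusion

$$\text{find } x\in E \text{ such that } 0\in Ax+Bx. \tag{1.1}$$

Variational inequalities and composite convex minimization problems can be written in this form. Forward-backward methods for (1.1) are built on the mapping

$$W_\lambda:=(I+\lambda B)^{-1}(I-\lambda A),\qquad\lambda>0.$$

In 2012, López et al. [9] analysed such methods in uniformly convex and $q$-uniformly smooth spaces, with $A$ $\alpha$-inverse strongly accretive of order $q$ and $B$ $m$-accretive. Their analysis rests on the fact that $I-\lambda A$ is nonexpansive when $\lambda$ is at most

$$\lambda_*:=\Big(\frac{\alpha q}{\kappa}\Big)^{1/(q-1)}, \tag{1.2}$$

where $\kappa$ is the smoothness constant of $E$. The same bound appears in the relaxed Halpern-type method of Pholasa et al. [10] from 2016 and in the inertial method of Cholamjiak and Shehu [5] from 2019.

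In 2022, Adamu, Kitkuan and Seangwattana [1] combined relaxation and inertia as follows.

**Algorithm 1.1.** Given $u,x_0,x_1\in E$, compute

$$\begin{cases}y_n=x_n+\alpha_n(x_n-x_{n-1}),\\ x_{n+1}=\gamma_ny_n+(1-\gamma_n)\big(\beta_nu+(1-\beta_n)W_{\lambda_n}y_n\big),\end{cases}$$

where $\alpha_n\|x_n-x_{n-1}\|\le\epsilon_n$.

Their main result [1, Theorem 3.5] asserts strong convergence to a solution, in the setting of [9], under these conditions:

(C1) $\beta_n\to0$ and $\sum\beta_n=\infty$;

(C2) $\sum\epsilon_n<\infty$ and $\epsilon_n/\beta_n\to0$;

(C3) $\inf\lambda_n>0$ and $\lambda_n<\lambda_*$.

Related work includes [6, 7]. In Hilbert spaces, where $\lambda_*=2\alpha$, it is known that under-relaxation permits step sizes up to $4\alpha$ [2, 3, 8]. Those proofs use inner product identities. We know of no result for this class of operators in general $q$-uniformly smooth spaces that goes beyond (1.2).

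**Remark 1.2.** For $q<2$ the restriction (1.2) can be severe. The operator $A$ is $\alpha^{-1/(q-1)}$-Lipschitz, so the natural unit for the step size is $\alpha^{1/(q-1)}$. In this unit, $\lambda_*$ is at most $\frac q{q-1}(q/2)^{1/(q-1)}$ in every space (Remark 2.2). This is exponentially small as $q\to1$.

In this paper we prove that Algorithm 1.1 converges strongly when $\lambda_*$ is replaced by the largest of the following numbers:

- $\big(1+\chi(\gamma_n)\big)\lambda_*$, where $\chi$ is an explicit function increasing from $0$ to $1$, and $\chi(\gamma)=\gamma$ if $q=2$;
- $3\alpha^{1/(q-1)}/(4\kappa)$;
- $\ell_p\,\alpha^{1/(p-1)}$ with $3/2\le\ell_p<2$, provided $E$ is a real $L_p$ space and $1<p=q\le2$.

The first bound extends the Hilbert space range of [2, 3, 8] to Banach spaces. The other two have a different source. The proof of (1.2) applies the hypothesis on $A$ to a single pair $x,y$. We apply it along a polygonal path from $y$ to $x$, which is possible because $A$ is defined on all of $E$.

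Our proof does not need uniform convexity; for a single averaged mapping, compare Suzuki [13]. It also needs only one of the two conditions in (C2). Section 4 describes the sense in which each bound is sharp.

## 2. Preliminaries

Throughout, $1<q\le2$, $r:=q-1$ and $q':=q/r$. The space $E\neq\{0\}$ is $q$-uniformly smooth, and hence reflexive. Put $f(x):=\|x\|^q/q$. Its gradient is the generalized duality mapping $j$, which satisfies $\langle x,jx\rangle=\|x\|^q$, $\|jx\|=\|x\|^r$ and $j(tx)=t^rjx$ for $t>0$. Let

$$D(x,y):=f(x)-f(y)-\langle x-y,jy\rangle\ge0.$$

By Xu [14], there is a constant $\kappa\ge1$ such that

$$\|x+h\|^q\le\|x\|^q+q\langle h,jx\rangle+\kappa\|h\|^q\qquad(x,h\in E). \tag{2.1}$$

We fix such a constant. For $L_p$ one can take $q=p$ if $1<p\le2$, and $q=2$, $\kappa=p-1$ if $p\ge2$.

An operator $B$ is *accretive* if $\langle b-b',j(x-x')\rangle\ge0$ whenever $b\in Bx$ and $b'\in Bx'$. It is *$m$-accretive* if, in addition, $I+\lambda B$ is onto for some, equivalently every, $\lambda>0$. A mapping $A$ is *$\alpha$-inverse strongly accretive ($\alpha$-isa) of order $q$*, where $\alpha>0$, if

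$$\langle Ax-Ay,j(x-y)\rangle\ge\alpha\|Ax-Ay\|^q\qquad(x,y\in E).$$

Such a mapping is $\alpha^{-1/r}$-Lipschitz. We shall use the elementary formula

$$\sup_{\tau\ge0}\Big(\sigma\tau-\frac kq\tau^q\Big)=\frac{k^{-1/r}}{q'}\sigma^{q'}\qquad(k>0,\ \sigma\ge0). \tag{2.2}$$

The first lemma is the standard dual form of (2.1); see [16, Section 3.5]. We include a proof because the constants matter.

**Lemma 2.1.** *For all $x,y\in E$,*

$$D(x,y)\ge\frac{\kappa^{-1/r}}{q'}\|jx-jy\|^{q'}\qquad\text{and}\qquad\|jx-jy\|\le\frac{4\kappa}3\|x-y\|^r.$$

*Proof.* For every $h\in E$, convexity and (2.1) give

$$f(y)+\langle x-h-y,jy\rangle\le f(x-h)\le f(x)-\langle h,jx\rangle+\frac\kappa q\|h\|^q.$$

Hence $D(x,y)\ge\langle h,jx-jy\rangle-\kappa\|h\|^q/q$, and (2.2) yields the first inequality.

Since $D(x,y)+D(y,x)=\langle x-y,jx-jy\rangle$, it follows that $\|jx-jy\|\le(q'/2)^r\kappa\|x-y\|^r$. The tangent bound $\ln t\le\ln2-1+t/2$ gives

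$$r\ln(q'/2)\le\tfrac14+r\big(\ln2-\tfrac34\big)\le\tfrac14,$$

and $e^{1/4}<4/3$. ∎

**Remark 2.2.** Taking $\|x\|=1$ and $y=-x$ in the first inequality gives $\kappa^{-1/r}\le q'2^{-1/r}$. Therefore $\lambda_*\le q'(q/2)^{1/r}\alpha^{1/r}$.

Reich's theorem will identify the limit of the algorithm.

**Lemma 2.3** ([11])**.** *Let $M$ be an $m$-accretive operator with a zero on a uniformly smooth Banach space. For every $u$, the points $(I+tM)^{-1}u$ converge strongly, as $t\to\infty$, to a point $Qu\in M^{-1}0$.*

This applies to $M=A+B$ when $A$ is $\alpha$-isa and $B$ is $m$-accretive. Indeed, the sum is accretive. It satisfies the range condition because $x\mapsto(I+tB)^{-1}(u-tAx)$ is a strict contraction for small $t$.

The next fact is the Radon–Nikodým property of reflexive spaces.

**Lemma 2.4** ([4, Chapter 5])**.** *A Lipschitz mapping from $[0,1]$ into a reflexive Banach space is differentiable almost everywhere and is the indefinite integral of its derivative.*

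The last lemma is [15, Lemma 2.5] applied to $\max\{a_n-b,0\}$.

**Lemma 2.5.** *Let $a_n,e_n,b\ge0$ and $s_n\in(0,1)$, with $\sum s_n=\infty$. Suppose that $a_{n+1}\le(1-s_n)a_n+s_nb+e_n$ for all large $n$. If $\sum e_n<\infty$ or $e_n/s_n\to0$, then $\limsup a_n\le b$.*

## 3. Main result

We work under two assumptions.

**Assumption 3.1.** The real Banach space $E$ is $q$-uniformly smooth, $A:E\to E$ is $\alpha$-isa of order $q$, $B$ is $m$-accretive, and $\Omega:=(A+B)^{-1}0\ne\emptyset$. The number $L\in(0,\alpha^{-1/r}]$ is a Lipschitz constant of $A$. One may always take $L=\alpha^{-1/r}$.

For $\gamma\in[0,1)$ put

$$\chi(\gamma):=\frac{\gamma}{\big(\gamma^r+(1-\gamma)^r\big)^{1/r}}.$$

Let $\ell_q$ be the unique solution in $(1,2)$ of

$$(\ell-1)^{q'}+\ell\,q^{-1/r}=1. \tag{3.1}$$

The left side increases with $\ell$. Since $q'\ge2$ and $q^{1/r}\ge2$, we have $\ell_q\ge3/2$. For fixed $\ell\in(1,2)$, the left side tends to $\ell/e<1$ as $q\to1$. Hence $\ell_q\to2$ as $q\to1$.

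Define

$$\Lambda_1(\gamma):=(1+\chi(\gamma))\lambda_*,\qquad\Lambda_2:=\frac{3\alpha L^{q-2}}{4\kappa},\qquad\Lambda_3:=\begin{cases}\ell_q\alpha^{1/r},&E\text{ is a real space }L_q(\mu),\\0,&\text{otherwise},\end{cases}$$

and let $\Lambda(\gamma):=\max\{\Lambda_1(\gamma),\Lambda_2,\Lambda_3\}$. Note that $\Lambda_2\ge3\alpha^{1/r}/(4\kappa)$.

**Assumption 3.2.** The sequences $\{\beta_n\}\subset(0,1)$, $\{\gamma_n\}\subset[0,1)$, $\{\epsilon_n\}\subset[0,\infty)$ and $\{\lambda_n\}$ satisfy:

(A1) $\beta_n\to0$, $\sum\beta_n=\infty$ and $\sup\gamma_n<1$;

(A2) $\sum\epsilon_n<\infty$ or $\epsilon_n/\beta_n\to0$;

(A3) $\inf\lambda_n>0$, and there is $\rho<1$ with $\lambda_n\le\rho\,\Lambda(\gamma_n)$ for all $n$.

The condition $\sup\gamma_n<1$ and the uniform margin in (A3) are not listed in [1], but the proof given there uses both. Some restriction on $\gamma_n$ is necessary. For example, take $E=\mathbb R$, $A=I$, $B=0$, $u=0$, $\alpha_n=0$ and $\lambda_n=1$. Then $x_{n+1}=\gamma_nx_n$, which need not tend to $0$.

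**Algorithm 3.3.** *Inertial Halpern-type forward-backward algorithm with enlarged steps.*

**Step 0.** Take $u,x_0,x_1\in E$ and put $n=1$.

**Step 1.** Select $\alpha_n\ge0$ with $\alpha_n\|x_n-x_{n-1}\|\le\epsilon_n$.

**Step 2.** Compute

$$\begin{cases}y_n=x_n+\alpha_n(x_n-x_{n-1}),\\ z_n=(I+\lambda_nB)^{-1}(y_n-\lambda_nAy_n),\\ x_{n+1}=\gamma_ny_n+(1-\gamma_n)\big(\beta_nu+(1-\beta_n)z_n\big).\end{cases}$$

**Step 3.** Increase $n$ by one and return to Step 1.

We first establish one estimate for each of $\Lambda_1$, $\Lambda_2$ and $\Lambda_3$. All three use the following observation. Let $t>0$, $x,h\in E$ and $a=(A(x+th)-Ax)/t$. By homogeneity,

$$\langle a,jh\rangle\ge\alpha\|a\|^q. \tag{3.2}$$

By (2.2), for every $z\in E$,

$$-\langle a,jz\rangle\le\|a\|\,\|jh-jz\|-\alpha\|a\|^q\le\frac{(\alpha q)^{-1/r}}{q'}\|jh-jz\|^{q'}. \tag{3.3}$$

For $d,z\in E$ and $\gamma\in[0,1)$ define

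$$G_\gamma(d,z):=\frac{f(d)-f(\gamma d+(1-\gamma)z)}{1-\gamma}-\langle d-z,jz\rangle.$$

In particular, $G_0=D$.

**Lemma 3.4.** *We have $G_\gamma\ge D$. Moreover, for all $x,y,z\in E$,*

$$-\Lambda_1(\gamma)\langle Ax-Ay,jz\rangle\le G_\gamma(x-y,z).$$

*Proof.* Put $d=x-y$, $m=\gamma d+(1-\gamma)z$ and $k=\gamma/(1-\gamma)$. Then

$$G_\gamma(d,z)=D(d,z)+D(z,m)+kD(d,m). \tag{3.4}$$

To check this, expand the right side. The terms containing $jm$ cancel because $(z-m)+k(d-m)=0$. In particular, $G_\gamma\ge D$.

If $\gamma>0$, the triangle inequality and Hölder's inequality give

$$\|jd-jz\|^{q'}\le(1+k^{-r})^{1/r}\big(\|jz-jm\|^{q'}+k\|jd-jm\|^{q'}\big),$$

and $(1+k^{-r})^{1/r}=1/\chi(\gamma)$. Applying Lemma 2.1 to the three terms of (3.4), we obtain

$$G_\gamma(d,z)\ge(1+\chi(\gamma))\frac{\kappa^{-1/r}}{q'}\|jd-jz\|^{q'}.$$

For $\gamma=0$ this is Lemma 2.1 itself. Now use (3.3) with $t=1$ and $h=d$. ∎

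**Lemma 3.5.** *The mapping $I-\Lambda_2A$ is nonexpansive. Moreover, for all $x,y,z\in E$,*

$$-\Lambda_2\langle Ax-Ay,jz\rangle\le D(x-y,z).$$

*Proof.* Since $\alpha L^r\le1\le\kappa$, we have $\Lambda_2<1/L$. Put $d=x-y$ and $g(\tau)=A(y+\tau d)$. Let $\tau\in(0,1)$ be a point where $g$ is differentiable, and put $\bar x=y+\tau d$ and $v=g'(\tau)$. We show that $\|d-\Lambda_2v\|\le\|d\|$.

Fix $t\in(0,\Lambda_2]$ and set

$$\sigma=tL\in(0,1),\qquad h_0=d-tv,\qquad h_1=h_0+v/L.$$

Then $d=\sigma h_1+(1-\sigma)h_0$. For small $\varepsilon>0$, we pass from $\bar x$ to $\bar x+\varepsilon d$ first in the direction $h_1$ and then in the direction $h_0$. The two difference quotients are

$$a_1=\frac{A(\bar x+\varepsilon\sigma h_1)-A\bar x}{\varepsilon\sigma},\qquad a_0=\frac{A(\bar x+\varepsilon d)-A(\bar x+\varepsilon\sigma h_1)}{\varepsilon(1-\sigma)}.$$

As $\varepsilon\to0$, we have $v_\varepsilon:=\sigma a_1+(1-\sigma)a_0\to v$. Since $\|h_1-d\|\le\|v\|/L$, we also have

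$$\|a_1\|\le\frac{\|g(\tau+\varepsilon\sigma)-g(\tau)\|}{\varepsilon\sigma}+L\|h_1-d\|\le2\|v\|+o(1).$$

By (3.2), convexity and Lemma 2.1,

$$\begin{aligned}\langle v_\varepsilon,jh_0\rangle&=(1-\sigma)\langle a_0,jh_0\rangle+\sigma\langle a_1,jh_1\rangle-\sigma\langle a_1,jh_1-jh_0\rangle\\&\ge\alpha\|v_\varepsilon\|^q-\sigma\|a_1\|\frac{4\kappa}3\Big(\frac{\|v\|}L\Big)^r.\end{aligned}$$

Letting $\varepsilon\to0$ gives

$$\langle v,j(d-tv)\rangle\ge\alpha\Big(1-\frac{2t}{\Lambda_2}\Big)\|v\|^q.$$

Therefore

$$f(d)-f(d-\Lambda_2v)=\int_0^{\Lambda_2}\langle v,j(d-tv)\rangle\,dt\ge0.$$

This holds for almost every $\tau$, so Lemma 2.4 yields

$$\|d-\Lambda_2(Ax-Ay)\|=\Big\|\int_0^1\big(d-\Lambda_2g'(\tau)\big)\,d\tau\Big\|\le\|d\|.$$

Finally, for any $z\in E$,

$$f(d)\ge f\big(d-\Lambda_2(Ax-Ay)\big)\ge f(z)+\langle d-\Lambda_2(Ax-Ay)-z,jz\rangle,$$

which is the second assertion. ∎

**Lemma 3.6.** *Let $E$ be a real space $L_q(\mu)$. Then, for all $x,y,z\in E$,*

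$$-\Lambda_3\langle Ax-Ay,jz\rangle\le D(x-y,z).$$

*Proof.* Replacing $A$ by $\alpha^{1/r}A$, we may assume that $\alpha=1$. Write $\ell=\ell_q$, $c=q^{-1/r}/q'$, $b=r^{-1/r}\ge1$ and $\varphi(t)=|t|^r\operatorname{sgn}t$. For real $t,\zeta$ let

$$\psi(t,\zeta)=c|\varphi(t)-\varphi(\zeta)|^{q'},\qquad\Delta(t,\zeta)=\frac{|t|^q-|\zeta|^q}q-(t-\zeta)\varphi(\zeta).$$

The last expression in (3.3) equals $\int\psi(h,z)\,d\mu$, and $D(h,z)=\int\Delta(h,z)\,d\mu$. Multiplying $(t,\zeta)$ by a real number $s$ multiplies both $\psi$ and $\Delta$ by $|s|^q$. Direct computation gives

$$\psi(0,1)=c,\qquad\psi(-b,1)=c\,(q')^{q'}=b.$$

*Step 1: two scalar inequalities.* We claim that

$$\ell(c+|t|)\le\Delta(t,1)\qquad(t\le0), \tag{3.5}$$

$$\ell\,\psi(t,1)\le\Delta(t,1)\qquad(t\notin(-b,0)). \tag{3.6}$$

For $t\le0$ we have $\Delta(t,1)=|t|^q/q+|t|+1/q'$. By (3.1), $\ell c=(1-(\ell-1)^{q'})/q'$. Thus (3.5) is Young's inequality

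$$(\ell-1)|t|\le\frac{|t|^q}q+\frac{(\ell-1)^{q'}}{q'}.$$

For $t\ge0$ put $\eta=t^r$. Since $|s^{q'-1}-\eta^{q'-1}|\ge|s-\eta|^{q'-1}$ for $s\ge0$, and $\ell c\le1/q'$,

$$\Delta(t,1)=\int_\eta^1\big(s^{q'-1}-\eta^{q'-1}\big)\,ds\ge\frac{|1-\eta|^{q'}}{q'}\ge\ell\,\psi(t,1).$$

For $t\le-b$ put $\eta=|t|^r\ge1$. The ratio $\Delta(t,1)/\psi(t,1)$ is a positive constant multiple of

$$\frac{(q'-1)\eta^{q'}+q'\eta^{q'-1}+1}{(1+\eta)^{q'}}.$$

The derivative of this function has the sign of $(q'-2)\eta^{q'-1}+(q'-1)\eta^{q'-2}-1$, which is nonnegative for $\eta\ge1$. So the ratio is smallest at $t=-b$, where it is at least $\ell$ by (3.5). This proves (3.6).

We also have $\ell\,\psi(t,0)\le\Delta(t,0)$ for all $t$, because $\ell c\le1/q'\le1/q$.

*Step 2: a polygonal path.* Put $d=x-y$. Let $S$ be the set on which $z\ne0$ and $-b<d/z<0$. On $S$ put $\pi=-d/(bz)\in(0,1)$. For $N\ge1$ and $1\le i\le N$, define $h_i\in E$ by

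$$h_i=\begin{cases}d&\text{outside }S,\\-bz&\text{on }S\cap\{\pi\ge i/N\},\\0&\text{on }S\cap\{\pi<i/N\}.\end{cases}$$

The mean $d_N=\frac1N\sum_ih_i$ satisfies $\|d_N-d\|\le b\|z\|/N$. On $S$, (3.5) gives

$$\frac1N\sum_{i=1}^N\psi(h_i,z)\le|z|^q(c+b\pi)=|z|^q\big(c+|d/z|\big)\le\frac{\Delta(d,z)}\ell.$$

Outside $S$, the left side equals $\psi(d,z)$, which is at most $\Delta(d,z)/\ell$ by Step 1.

Apply (3.3) to each edge of the path that starts at $y$ and has increments $h_1/N,\dots,h_N/N$. Adding the resulting inequalities gives

$$-\langle A(y+d_N)-Ay,jz\rangle\le\frac1N\sum_{i=1}^N\int\psi(h_i,z)\,d\mu\le\frac{D(d,z)}\ell.$$

Let $N\to\infty$. ∎

Since $G_\gamma\ge D\ge0$, Lemmas 3.4–3.6 together show that

$$-\lambda\langle Ax-Ay,jz\rangle\le\frac\lambda{\Lambda(\gamma)}G_\gamma(x-y,z)\qquad(x,y,z\in E,\ \lambda>0). \tag{3.7}$$

From now on we write

$$\theta_n=1-\gamma_n,\qquad s_n=\theta_n\beta_n,\qquad m_n=\gamma_ny_n+\theta_nz_n,$$

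and we put $\underline\theta=\inf\theta_n>0$ and $\underline\lambda=\inf\lambda_n>0$. Then $s_n\to0$, $\sum s_n=\infty$ and

$$x_{n+1}=s_nu+\beta_n\gamma_ny_n+(1-\beta_n)m_n. \tag{3.8}$$

The three coefficients in (3.8) add up to one.

**Lemma 3.7.** *Under Assumptions 3.1 and 3.2, if $w\in(A+B)c$, then for all $n$,*

$$f(m_n-c)\le f(y_n-c)-\theta_n(1-\rho)D(y_n-c,z_n-c)-\theta_n\lambda_n\langle w,j(z_n-c)\rangle.$$

*Proof.* Put $d=y_n-c$, $\zeta=z_n-c$ and $G=G_{\gamma_n}(d,\zeta)$. We have $(y_n-z_n)/\lambda_n-Ay_n\in Bz_n$ and $w-Ac\in Bc$. Accretivity of $B$, (3.7) and (A3) give

$$\langle d-\zeta,j\zeta\rangle\ge\lambda_n\langle Ay_n-Ac,j\zeta\rangle+\lambda_n\langle w,j\zeta\rangle\ge-\rho G+\lambda_n\langle w,j\zeta\rangle.$$

By the definition of $G$,

$$\frac{f(d)-f(m_n-c)}{\theta_n}=G+\langle d-\zeta,j\zeta\rangle\ge(1-\rho)G+\lambda_n\langle w,j\zeta\rangle.$$

The result follows because $G\ge D(d,\zeta)$. ∎

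**Lemma 3.8.** *Under Assumptions 3.1 and 3.2, the sequences $\{x_n\}$, $\{y_n\}$, $\{m_n\}$ and $\{z_n\}$ are bounded, and*

$$\|x_{n+1}-m_n\|\to0,\qquad\|y_{n+1}-m_n\|\to0. \tag{3.9}$$

*Proof.* Let $c\in\Omega$. Lemma 3.7 with $w=0$ gives $\|m_n-c\|\le\|y_n-c\|\le\|x_n-c\|+\epsilon_n$. By (3.8),

$$\|x_{n+1}-c\|\le(1-s_n)\|x_n-c\|+s_n\|u-c\|+\epsilon_n.$$

Lemma 2.5 shows that $\{x_n\}$ is bounded. Hence $\{y_n\}$ and $\{m_n\}$ are bounded, and so is $z_n=y_n+(m_n-y_n)/\theta_n$. Now (3.9) follows from (3.8), since $\beta_n\to0$ and $\epsilon_n\to0$. ∎

**Theorem 3.9.** *Under Assumptions 3.1 and 3.2, the sequence $\{x_n\}$ of Algorithm 3.3 converges strongly to*

$$x^*:=\lim_{t\to\infty}\big(I+t(A+B)\big)^{-1}u\in\Omega.$$

*Proof.* The point $x^*$ exists by Lemma 2.3. Put

$$F_n=f(x_n-x^*),\qquad D_n=D(y_n-x^*,z_n-x^*),$$

$$H_n=\langle u-x^*,j(x_{n+1}-x^*)\rangle,\qquad g_n=\langle u-x^*,j(z_n-x^*)\rangle.$$

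All four sequences are bounded.

*Step 1: the basic recursion.* By (3.8), the gradient inequality for $f$, convexity and $f(0)=0$,

$$F_{n+1}\le\beta_n\gamma_nf(y_n-x^*)+(1-\beta_n)f(m_n-x^*)+s_nH_n.$$

By boundedness, $f(y_n-x^*)\le F_n+C\epsilon_n$ for some constant $C$. Apply Lemma 3.7 with $c=x^*$ and $w=0$, and put $\eta=\underline\theta(1-\rho)/2$. For all large $n$ we obtain

$$F_{n+1}\le(1-s_n)F_n-\eta D_n+s_nH_n+C\epsilon_n. \tag{3.10}$$

Fix $\delta>0$ for the rest of the proof.

*Step 2: there is $N$ such that, for all large $n$, the set $I_n=\{n-N+1,\dots,n\}$ contains an index $i$ with $g_i\le2\delta$.*

By Lemmas 2.1, 2.3 and 3.8, we can fix $t>0$ such that $c=(I+t(A+B))^{-1}u$ satisfies

$$\langle u-c,j(z_i-c)\rangle\ge g_i-\delta\qquad\text{for all }i.$$

Since $(u-c)/t\in(A+B)c$, Lemma 3.7 gives

$$\theta_i\lambda_i(g_i-\delta)\le t\big(f(y_i-c)-f(m_i-c)\big).$$

Let $M=\sup_if(y_i-c)$ and choose $N$ with $N\underline\theta\,\underline\lambda\,\delta>t(M+1)$. By (3.9), $f(y_{i+1}-c)-f(m_i-c)\to0$. Summing over $I_n$ therefore gives, for large $n$,

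$$\sum_{i\in I_n}\theta_i\lambda_i(g_i-\delta)\le t(M+1).$$

This is impossible if $g_i>2\delta$ for all $i\in I_n$.

*Step 3: with $S_n=\sum_{i\in I_n}D_i$, there is a constant $K$ such that*

$$H_n\le3\delta+KS_n\qquad\text{for all large }n. \tag{3.11}$$

Since $D$ is convex in its first argument, $D(m_i-x^*,z_i-x^*)\le\gamma_iD_i\le D_i$. By Lemma 2.1, there is a constant $C_1$ such that both $j(y_i-x^*)$ and $j(m_i-x^*)$ lie within $C_1D_i^{1/q'}$ of $j(z_i-x^*)$.

For $i\in I_n$, follow the chain $z_i,m_i,y_{i+1},z_{i+1},\dots,m_n,x_{n+1}$. Using (3.9) and the uniform continuity of $j$, we get

$$\max_{i\in I_n}|H_n-g_i|\le2NC_1\|u-x^*\|S_n^{1/q'}+o(1).$$

Together with Step 2, this yields $\delta'>0$ such that $H_n\le3\delta$ whenever $n$ is large and $S_n\le\delta'$. So (3.11) holds with $K=\sup_n|H_n|/\delta'$.

*Step 4: conclusion.* For $n\ge N$ put

$$R_n=\sum_{k=1}^{N-1}\frac{N-k}ND_{n-k},\qquad V_n=F_n+\eta R_n.$$

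Then $0\le R_n\le S_n$ and $R_{n+1}-R_n=D_n-S_n/N$. From (3.10) and (3.11),

$$V_{n+1}\le(1-s_n)V_n+3\delta s_n+C\epsilon_n+\Big(s_n(\eta+K)-\frac\eta N\Big)S_n.$$

Since $s_n\to0$, the last term is nonpositive for large $n$. Lemma 2.5 gives $\limsup F_n\le\limsup V_n\le3\delta$. As $\delta$ was arbitrary, $x_n\to x^*$. ∎

In Lebesgue spaces the theorem takes the following form.

**Corollary 3.10.** *Let $E$ be a real space $L_p(\mu)$, let $A:E\to E$, let $B$ be $m$-accretive, and let $\Omega\neq\emptyset$. Assume (A1), (A2) and $\inf\lambda_n>0$. Then Algorithm 3.3 converges strongly to a point of $\Omega$ in each of the following cases:*

*(i) $1<p\le2$, $A$ is $\alpha$-isa of order $p$, and $\sup\lambda_n<\ell_p\,\alpha^{1/(p-1)}$;*

*(ii) $2\le p<\infty$, $A$ is $\alpha$-isa of order $2$, and $\displaystyle\sup_n\frac{\lambda_n}{1+\gamma_n}<\frac{2\alpha}{p-1}$.*

*Proof.* In case (i) use $\Lambda\ge\Lambda_3$. In case (ii) use $\Lambda\ge\Lambda_1$, with $q=2$, $\kappa=p-1$ and $\chi(\gamma)=\gamma$. ∎

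For $p>2$, the space $L_p$ is $2$-uniformly smooth but not $p$-uniformly smooth. This is why case (ii) uses order $2$, unlike [1, Corollary 3.6].

## 4. Applications and Illustrations

### 4.1. Application to $l_1$-regularized equations

Let $E=L_p(\mu)$ with $1<p\le2$, let $A$ be $\alpha$-isa of order $p$, and let $\nu>0$. We look for $x\in E$ such that

$$0\in(Ax)(\omega)+\nu\,\partial|\cdot|(x(\omega))\quad\text{for almost every }\omega. \tag{4.1}$$

The second term defines an accretive operator $B$ on $E$. It is $m$-accretive because its resolvent is soft thresholding, which maps $E$ into $E$. In Algorithm 3.3 we then have

$$z_n=\operatorname{sgn}(y_n-\lambda_nAy_n)\max\{|y_n-\lambda_nAy_n|-\lambda_n\nu,\,0\}.$$

If (4.1) is solvable, Corollary 3.10(i) applies. Table 1 compares its step size bound with the classical one. The entries come from Remark 2.2 and equation (3.1).

**Table 1.** Step size bounds in $L_p$, in units of $\alpha^{1/(p-1)}$.

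| $p$ | classical bound $\lambda_*$ | new bound $\Lambda_3$ | ratio |
|---|---|---|---|
| $1.2$ | $<0.467$ | $>1.80$ | $>3.8$ |
| $1.1$ | $<0.028$ | $>1.88$ | $>67$ |
| $1.05$ | $<5.4\cdot10^{-5}$ | $>1.93$ | $>35000$ |

### 4.2. Application to residual estimates

A larger step improves the standard residual bound for Halpern's iteration by the same factor. The recursion in the next proof is that of Sabach and Shtern [12]. Only the range of $\lambda$ is new.

**Theorem 4.1.** *Under Assumption 3.1, run Algorithm 3.3 with $x_1=u$, $\alpha_n=\gamma_n=0$, $\beta_n=2/(n+2)$ and $\lambda_n=\lambda\in(0,\Lambda(0)]$. Then*

$$\operatorname{dist}\big(0,(A+B)z_n\big)\le\frac{8\operatorname{dist}(u,\Omega)}{\lambda(n+2)}.$$

*Proof.* In (3.7) take $\gamma=0$ and $z=x-y-\lambda(Ax-Ay)$. This gives

$$f(x-y)-f(z)=D(x-y,z)+\lambda\langle Ax-Ay,jz\rangle\ge0.$$

Hence $I-\lambda A$ and $W_\lambda$ are nonexpansive.

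Let $c\in\Omega$ and $R=\|u-c\|$. All $x_n$ and $z_n$ lie within $R$ of $c$. The numbers $e_n=\|x_{n+1}-x_n\|$ satisfy $e_1\le2R/3$ and

$$e_n\le(1-\beta_n)e_{n-1}+2R(\beta_{n-1}-\beta_n)\qquad(n\ge2).$$

By induction, $(n+1)(n+2)e_n\le4Rn$. Thus $\|x_n-z_n\|\le e_n+2R\beta_n\le8R/(n+2)$. Finally, $\lambda^{-1}\big((I-\lambda A)x_n-(I-\lambda A)z_n\big)$ belongs to $(A+B)z_n$ and has norm at most $\|x_n-z_n\|/\lambda$. Take the infimum over $c\in\Omega$. ∎

### 4.3. Examples on the sharpness of the bounds

In the first two examples we take $u=0$, $\alpha_n=0$, $x_1\ne0$, a constant step $\lambda$, and any $\{\beta_n\}$ as in (A1).

**Example 4.2** (the constant $\ell_p$ is asymptotically optimal)**.** In $L_p$ with $1<p=q\le2$, let $A=\alpha^{-1/r}I$, $B=0$ and $\gamma_n=0$. Then $A$ is $\alpha$-isa of order $p$, and

$$x_{n+1}=(1-\beta_n)(1-\lambda\alpha^{-1/r})x_n.$$

This sequence is unbounded if $\lambda>2\alpha^{1/r}$. So $\ell_p$ in Corollary 3.10(i) cannot be replaced by any number above $2$. It is therefore optimal within a factor $4/3$, and this factor tends to $1$ as $p\to1$.

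**Example 4.3** (the factor $1+\gamma$ is optimal in the plane)**.** Let $E=\mathbb C$, regarded as a real Hilbert space, so that $q=2$ and $\kappa=1$. Let $\gamma_n=\gamma$ and $\theta=1-\gamma$, and suppose that $k:=\lambda/(2\alpha)>1+\gamma$. For small $t>0$ define

$$Ax=\frac{it}{\alpha(1+it)}\,x,\qquad Bx=\frac{2i(1-k)t}{\lambda}\,x.$$

Then $A$ is $\alpha$-isa of order $2$, $B$ is $m$-accretive, and $0\in\Omega$. The mapping $W_\lambda$ is multiplication by

$$W=1-2it-(4-2k)t^2+O(t^3).$$

Hence, for small $t$,

$$|\gamma+\theta W|^2=1+4\theta(k-1-\gamma)t^2+O(t^3)>1.$$

We have $x_{n+1}=(\gamma+\theta(1-\beta_n)W)x_n$. No factor vanishes, because $W$ is not real. Therefore $|x_n|\to\infty$.

**Example 4.4** (the power $\kappa^{-1}$ in Lemma 3.5 is optimal)**.** Let $1<q\le2$ and $\kappa>21$, and define $\delta\in(0,1)$ by $\delta^r=7/\kappa$. On $\mathbb R^2$, let $|y|$ be the Euclidean norm and let $|y|_*^2=y_1^2+y_1y_2+y_2^2$. Equip $E=\mathbb R\times\mathbb R^2$ with the norm $N_1+N_2$, where

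$$N_1(\tau,y)=(|\tau|^q+|y|_*^q)^{1/q},\qquad N_2(\tau,y)=(\delta^q|\tau|^q+|y|^q)^{1/q}.$$

*The space satisfies (2.1) with the constant $\kappa$.* The parallelogram law and $q\le2$ give $N_i(x+h)^q+N_i(x-h)^q\le2N_i(x)^q+2N_i(h)^q$. Thus, for $x\ne0$,

$$N_i(x+h)+N_i(x-h)\le2N_i(x)+\frac{2N_i(h)^q}{qN_i(x)^r}.$$

Let $\|x\|=1$. Then $N_i(x)\ge\delta/3$ for $i=1,2$, and $\|x-h\|\ge1-\langle h,jx\rangle$. Hence

$$\|x+h\|-1\le\langle h,jx\rangle+\frac6q\delta^{-r}\|h\|^q.$$

Since $(1+s)^q\le1+qs+|s|^q$ for $s\ge-1$, inequality (2.1) holds with the constant $1+6\delta^{-r}\le\kappa$.

*The operator.* Let $My=(-y_2,y_1+y_2)$ and $A(\tau,y)=(0,My)$. The mapping $M$ is monotone for $|\cdot|$ and is a rotation through $\pi/3$ for $|\cdot|_*$. Differentiating the norm at $x=(\tau,y)$ gives $\langle Ax,jx\rangle\ge|y|_*^q/2$. Also $\|Ax\|\le3|y|_*$. So $A$ is $\frac1{18}$-isa of order $q$ and $3$-Lipschitz, and $\Lambda_2\ge1/(72\kappa)$.

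*Larger steps fail.* Let $21/\kappa<\lambda\le1$ and $x=(1,(\varepsilon,0))$. As $\varepsilon\downarrow0$,

$$\frac{q}{\varepsilon^q}\big(\|x-\lambda Ax\|-\|x\|\big)\to(1-\lambda+\lambda^2)^{q/2}-1+\delta^{-r}\big((1+\lambda^2)^{q/2}-1\big).$$

The limit is at least $-\lambda+\kappa\lambda^2/21>0$. The set of $\lambda\ge0$ for which $I-\lambda A$ is nonexpansive is an interval containing $0$, so it contains no $\lambda>21/\kappa$. Thus Lemma 3.5 is optimal up to an absolute constant.

## 5. Conclusion

The inertial Halpern-type forward-backward algorithm converges strongly in $q$-uniformly smooth spaces on the step size range given by $\Lambda(\gamma_n)$, which contains the classical range (1.2). The range is strictly larger whenever the relaxation parameters stay away from zero. Without relaxation, it is strictly larger for each $q<2$ once $\kappa$ is large enough. In $L_p$ the gain grows exponentially as $p\to1$. For $q=2$ without relaxation we recover the classical range, which is optimal in Hilbert spaces.

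Two questions remain open. The best constant in Corollary 3.10(i) for a fixed $p<2$ lies in $[\ell_p,2]$, and we have not determined it. Also, Example 4.4 concerns nonexpansiveness of the forward step, and we do not know whether convergence itself requires steps of order $1/\kappa$.
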